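\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dn}{\mathsf{D}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bfseries Efficient Cluster-Robust Inference\\[3pt] from Polynomially Many Predictions\par}
\vspace{1.2em}
\begin{minipage}{0.92\textwidth}
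\small\textbf{Abstract.} A label collected inside a cluster is also evidence about its unlabeled neighbors. The estimator that uses all of this evidence has been characterized for thirty years, but only through the inverse of an operator that is hard to compute. We show that a small change to the labeling design removes this obstacle. Take any labeling rule, and let $R$ be the cost of labeling a whole cluster relative to the cost of the rule. \emph{Ladder PPI} spends an extra share $\delta$ of the budget on repeating the rule $2,4,8,\ldots$ times in a few clusters. Its confidence intervals are asymptotically valid for any black-box imputation model. If the model is correct, its variance is within a factor $1+\epsilon$ of the semiparametric efficiency bound after $R^{O(\delta^{-1/2}\log(2/\epsilon))}$ model calls per cluster, whatever the cluster size, the dependence, or the estimand. A lower bound shows that the exponent $\delta^{-1/2}$ is of the right order. As a consequence, polynomially many calls also suffice to choose labeling probabilities, and an estimator, that nearly attain the best trade-off between cost and variance.\par
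\vspace{0.5em}
\textbf{Keywords:} prediction-powered inference, partially labeled clusters, semiparametric efficiency, nonmonotone missing data, labeling design, query complexity
\end{minipage}
\end{center}

\section{Introduction}

Expert annotation is expensive, and model output is cheap. Prediction-powered inference (PPI) exploits this difference without trusting the model \citep{ppi,ppipp}. \citet{broska} recently brought PPI++ to clustered data, such as frames within television broadcasts, where a cluster may be only partially labeled. They give cluster-robust standard errors and show that precision depends on how the labeling probability varies between clusters. They leave open how to get the most precision from a budget, and how to let the data guide the labeling.

Both questions depend on the estimator. PPI++ is linear in the labels, so it does not use the labeled units of a cluster to predict the others. If a fraction $\mu_p$ of the units is labeled, its variance can exceed the best possible variance by a factor close to $1/\mu_p$ (Example~\ref{ex:gap}).

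The best possible variance is known in principle. Partially labeled clusters are nonmonotone missing data, for which the efficient estimator is obtained by inverting an average of conditional expectation operators \citep{rrz,tsiatis}. The inverse has no closed form in general. If labeling a whole cluster costs $R$ times the budget per cluster, then at most a fraction $1/R$ of the clusters can be complete, and the condition number can be of order $R$ or more. The usual series for the inverse then nests about $R$ conditional expectations, or $\sqrt R$ with acceleration. Its terms alternate in sign, and direct simulation takes a number of model calls that is exponential in this depth.

Recent work approaches the difficulty from the side of the estimator. \citet{berrett} attains the bound asymptotically, under smoothness conditions, by iterated kernel regression. \citet{zhao} and \citet{xu} give tractable estimators that remain valid under arbitrary imputation. The latter is efficient for special patterns or dependence structures and otherwise leaves a gap. \citet{multippi} optimize the design jointly with a linear estimator, and \citet{leevaliant} do so for mixtures of coins. \citet{active} choose which independent units to label. We know of no earlier method that comes within a constant factor of the bound, under arbitrary dependence, with a number of model calls polynomial in $R$.

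Our central result is that such a method exists once the design is changed slightly. We start from any labeling rule, including one that reacts to predictions or to earlier labels. In a few randomly chosen clusters we repeat the rule $2,4,8,\ldots$ times, and in a very few we label everything. This raises the cost by a factor of at most $1+\delta$. The resulting estimator, \emph{Ladder PPI}, is valid for any imputation model. With a correct model it is within a factor $1+\epsilon$ of the efficiency bound, for all estimands at once, after
\[
R^{O(\delta^{-1/2}\log(2/\epsilon))}
\]
calls per cluster. We also prove that $R^{\Omega(\delta^{-1/2})}$ calls can be necessary, for every data-independent placement of the extra labels. This determines the order of the exponent at which labels can be exchanged for computation. Finally, we obtain an approximation scheme for the budget problem of \citet{broska}, with labeling probabilities that may depend on the predictions.

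The construction uses several familiar ideas. Geometric levels with telescoping differences come from multilevel Monte Carlo \citep{giles,rhee}, and the split into two halves follows \citet{blanchet}. Repeated correction of a posterior mean appears, at a single level, in \citet{dhaene} and \citet{beyhum}. The polynomials are classical in iterative regularization \citep{hanke}. Evaluating them by random walks goes back to von Neumann and Ulam \citep{forsythe}; see \citet{andoni} for the limits of such local methods. The new step is an inequality (Lemma~\ref{lem:ladder}) which shows that, across levels, the efficiency problem has condition number $O(\delta^{-1}\log^2R)$ for every distribution. The same inequality shows that the model's own predictions are a good starting point. The effect resembles that of hierarchical bases in numerical analysis \citep{yserentant}.

\section{Methods}\label{sec:methods}

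The main text treats the mean, and Appendix~\ref{app:general} treats M-estimators. Sections~\ref{sec:dgp} and~\ref{sec:bound} describe the data and the efficiency bound. Section~\ref{sec:ladder} defines the estimator, and Section~\ref{sec:se} gives its standard errors. The main theorem is in Section~\ref{sec:eff}. The remaining subsections cover power tuning, the choice of design, and other estimands. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Data generating process and labeling rules}\label{sec:dgp}

A complete cluster is $W=(X,Y)$. Here $Y=(Y_1,\ldots,Y_m)$ holds the labels, and $X$ holds everything known without labeling, including the size $m$ and any predictions. The clusters $W_1,\ldots,W_G$ are i.i.d.\ from a distribution $P$ on a standard Borel space. Dependence within a cluster is unrestricted. Write
\begin{equation}\label{eq:T}
\kappa=\E[m],\qquad \theta^\star=\frac1\kappa\E\Big[\sum_{i=1}^mY_i\Big],\qquad T(W)=\sum_{i=1}^m(Y_i-\theta^\star).
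\end{equation}

A \emph{labeling rule} $\rho$ selects units until it decides to stop. It may use $X$, its own random numbers, and the labels it has revealed so far. One run is a \emph{round}, and its record $Z$ consists of $X$, the random numbers, and the revealed labels. We need to be able to run $\rho$ on a synthetic cluster, but we never need its inclusion probabilities. A \emph{Bernoulli rule} draws a rate $p_g$ and labels each unit independently with that probability. \citet{broska} study Bernoulli rules whose rate is independent of the data and has mean $\mu_p$.

Labeling a set $S$ of units has a known cost $c(S,X)\ge0$ that is monotone and subadditive in $S$. An example is $c_0+c_1\mathbf 1\{S\ne\emptyset\}+c_2|S|$. Let $c(\rho)$ be the expected cost of a round. Let $R\ge2$ be any number such that labeling a whole cluster has expected cost at most $R\,c(\rho)$. With a fixed price per label, one can take $R=\max(2,1/\mu_p)$.

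Predictions come from an \emph{imputer}, which is fixed independently of the data. One \emph{call} takes $X$ and some revealed labels and returns a random complete cluster that agrees with them. The imputer is \emph{exact} if it samples from the conditional distribution under $P$. Exactness is used only for statements about precision, never for validity.

\subsection{The efficiency bound}\label{sec:bound}

Call $\psi(Z)$ an \emph{unbiased score} for a function $T$ if $\E[\psi(Z)\mid W]=T(W)$. Define
\begin{equation}\label{eq:V}
V(\rho)=\inf\big\{\E[\psi(Z)^2]:\ \psi\text{ is an unbiased score for }T\big\},
\end{equation}
with $\inf\emptyset=\infty$. When $P$ is unrestricted, the efficient influence function of a parameter is the unbiased score of least norm for its complete-data influence function \citep[Theorem~25.31 and Section~25.5.2]{vdv}. For $T$ as in \eqref{eq:T}, no regular estimator therefore gives $\sqrt G(\hat\theta-\theta^\star)$ an asymptotic variance below $V(\rho)/\kappa^2$. Our proofs use only the definition \eqref{eq:V}.

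\begin{example}\label{ex:gap}
Let $m$ be even and $Y_i=A+(-1)^i\sqrt{m-1}\,A'$, where $A,A'$ are independent standard normal variables that are independent of $X$. The covariances between distinct units sum to zero. By the formulas in Appendix~C of \citet{broska}, Cluster-Robust PPI++ has asymptotic variance $1/\mu_p$ under each of their designs. However, one odd and one even label determine $T=mA$. With the constant rate $\mu_p$, inverse weighting of that event gives $V(\rho)/\kappa^2\le\{1-(1-\mu_p)^{m/2}\}^{-2}$, which tends to $1$ as $m$ grows.
\end{example}

\subsection{The Ladder PPI estimator}\label{sec:ladder}

\paragraph{The design.} Fix $\delta\in(0,1/2]$ and let $L=\lceil\log_2R\rceil$. Each cluster independently receives a level $J\in\{0,\ldots,L\}$ with probabilities
\begin{equation}\label{eq:pi}
\pi_j=\frac{\delta}{L2^j}\quad(1\le j\le L),\qquad \pi_0=1-\sum_{j\ge1}\pi_j\ge\frac12.
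\end{equation}
At level $j<L$ we run $2^j$ independent rounds on the cluster and observe $O_j=(Z_1,\ldots,Z_{2^j})$. At level $L$ we observe $O_L=W$. Call this design $\rho^+$. Since $\sum_j2^j\pi_j\le1+\delta$, its expected cost is at most $(1+\delta)c(\rho)$.

\begin{example}
Suppose $\rho$ labels each unit with probability $0.05$, so that $R=20$ and $L=5$. With $\delta=0.1$, about $98\%$ of the clusters are labeled as planned. The others receive the rates $0.10$, $0.19$, $0.34$, $0.56$ and $1$. The first of these has probability $0.01$, and each later one is half as likely as the one before.
\end{example}

\paragraph{Moves.} The estimator simulates two kinds of moves between levels. Neither uses new labels.
\begin{itemize}
\item A \emph{down move} from level $1\le j<L$ keeps the first or the second half of the rounds, with equal probability. From level $L$, it runs $2^{L-1}$ rounds on the complete cluster.
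\item An \emph{up move} from level $j<L$ calls the imputer on the revealed labels to get $W'$. If $j=L-1$, it returns $W'$. Otherwise it runs $2^j$ new rounds on $W'$ and places them before or after the old rounds, with equal probability.
\end{itemize}
Let $F=(F_0,\ldots,F_L)$ be a family of functions, one for each level. Write $(\Dn F)_j(o)$ for the expected value of $F_{j-1}$ after a down move from $o$, with $(\Dn F)_0=0$. For $j<L$, write $(\Up F)_j(o)$ for the expected value of $F_{j+1}$ after an up move. Put $\Delta F=F-\Dn F$, $\omega_0=\delta/(L\pi_0)\le1$, and $\omega_j=1$ for $j\ge1$. Define $(\Hs F)_L=0$ and, for $j<L$,
\begin{equation}\label{eq:H}
(\Hs F)_j=\tfrac16\big(\omega_j\Delta F-2\Up\Delta F\big)_j=\tfrac16\big(\omega_jF-\Dn F-2\Up F+2\Up\Dn F\big)_j.
\end{equation}

\paragraph{The score.} Let $q_s$ be the polynomial of degree $s$ given by
\[
q_s(\sin^2\vartheta)=\frac{\sin((2s+1)\vartheta)}{(2s+1)\sin\vartheta},\qquad q_s(0)=1.
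\]
Choose integers $s,k\ge1$ and put $t=sk$. Write $q_s(x)^k=\sum_{n=0}^t\beta_nx^n$ and $\Lambda=\sum_n|\beta_n|$. For $j<L$, let $M_j(o)$ be the mean of $T$ over imputations of $o$, and let $M_L=T$. The ideal score of a cluster is
\begin{equation}\label{eq:ideal}
\phi=\frac{(\Delta F)_J(O_J)}{\pi_J},\qquad\text{where }F=q_s(\Hs)^kM.
\end{equation}
It is estimated by the following \emph{walk}, which starts from the observed $O_J$.
\begin{enumerate}
\item Set $w=2\Lambda/\pi_J$. With probability $1/2$, move down and change the sign of $w$.
\item Draw $n$ with probability $|\beta_n|/\Lambda$ and multiply $w$ by the sign of $\beta_n$.
\item Repeat the following $n$ times. At level $L$, set $w=0$. At level $j<L$, stay put with probability $\omega_j/6$; move down and change sign with probability $1/6$; move up and change sign with probability $1/3$; move up and then down with probability $1/3$; and otherwise set $w=0$.
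\item If the level is below $L$, call the imputer. Return $w$ and the complete cluster $W'$.
\end{enumerate}
A down move from level $0$ sets $w=0$, and a walk with $w=0$ contributes nothing. Each walk makes at most $t+1$ calls, and \eqref{eq:H} gives $\E[wT(W')\mid J,O_J]=\phi$. With $B$ independent walks from cluster $g$, define
\[
\Phi_g(T)=\frac1B\sum_{b=1}^Bw_{g,b}\,T(W'_{g,b}).
\]
The walks do not depend on $T$. They form a multiple imputation with signed weights, which can be reused for any estimand. Let $\hat S_g$ and $\hat m_g$ be the values of $\Phi_g$ at the functions $\sum_iY_i$ and $m$. The Ladder PPI estimator of the mean is
\[
\hat\theta=\sum_{g=1}^G\hat S_g\Big/\sum_{g=1}^G\hat m_g.
\]

\subsection{Cluster-robust standard errors}\label{sec:se}

Call a function \emph{admissible} if it has a finite second moment at $W$ and at the complete cluster reached from any $O_j$ by any fixed sequence of moves and a final imputation. Bounded functions are admissible. If the imputer is exact, so are all functions in $L^2(P)$.

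\begin{theorem}[Validity for every imputer]\label{thm:clt}
For any imputer and any admissible $T$, $\E[\Phi_g(T)\mid W_g]=T(W_g)$. If $m$ and $\sum_iY_i$ are admissible, then as $G\to\infty$,
\[
\sqrt G(\hat\theta-\theta^\star)\stackrel d\to\mathcal N(0,\sigma^2),\qquad\sigma^2=\E[\Phi_g(T)^2]/\kappa^2,
\]
with $T$ as in \eqref{eq:T}. Moreover, $\hat\sigma^2=G\sum_g(\hat S_g-\hat\theta\hat m_g)^2/(\sum_g\hat m_g)^2$ converges to $\sigma^2$ in probability.
\end{theorem}

When $\sigma>0$, the interval $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt G$ therefore has asymptotic coverage $1-\alpha$, however biased the imputer is.

\subsection{Efficiency from polynomially many predictions}\label{sec:eff}

The next theorem is the main result. Its bound involves neither the cluster size nor any property of the dependence.

\begin{theorem}[Efficiency of Ladder PPI]\label{thm:main}
Suppose the imputer is exact. For every $P$, every labeling rule $\rho$ and every $T\in L^2(P)$, we have $V(\rho^+)\le V(\rho)$ and
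\begin{equation}\label{eq:main}
\E[\Phi_g(T)^2]\le\left\{1+\left(\frac{9L^2}{\delta(2s+1)^2}\right)^k+\frac{16LR\,36^{sk}}{\delta B}\right\}V(\rho^+).
\end{equation}
In particular, let $\epsilon\in(0,1]$, and take $s=\lceil3L/\sqrt\delta\rceil$, $k=\lceil\log_4(2/\epsilon)\rceil$ and $B=\lceil32LR\,36^{sk}/(\delta\epsilon)\rceil$. Then
\[
\E[\Phi_g(T)^2]\le(1+\epsilon)V(\rho^+)\le(1+\epsilon)V(\rho),
\]
and the number of calls per cluster is at most $R^{C\delta^{-1/2}\log(2/\epsilon)}$ for an absolute constant $C$.
\end{theorem}

The proof shows that the efficient score is the solution of $\Hs F=0$ with $F_L=T$. This equation links only neighboring levels, and the ladder has about $\log_2R$ levels. An accelerated iteration solves it in $O(\log R)$ steps for fixed $\delta$ and $\epsilon$. Each step multiplies the simulation effort by a constant, so the total is polynomial in $R$.

\begin{remark}
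A nearly linear number of calls already gives a constant factor. For $\alpha\in(0,1]$, take $\delta=1/2$, $k=1$, $s=\lceil\alpha L\rceil$ and $B=\lceil32LR\,36^s\rceil$. Then \eqref{eq:main} is at most $(2+5/\alpha^2)V(\rho)$, and $O_\alpha(R^{1+6\alpha})$ calls are made.
\end{remark}

The imputer also needs only polynomial accuracy.

\begin{proposition}\label{prop:approx}
Suppose $|T|\le b$. Suppose that for each $j<L$, the total variation distance between the imputer at $O_j$ and the conditional law of $W$ given $O_j$ has mean at most $\eta$. Then $\E[\Phi_g(T)^2]^{1/2}$ exceeds its value under an exact imputer by at most $8b\,6^t\{(t+1)LR\,\eta/\delta\}^{1/2}$.
\end{proposition}

\subsection{Power tuning}

Suppose $\rho$ is one of the designs of \citet{broska}. Independent rounds with rates $p^{(1)},p^{(2)},\ldots$ together label each unit with probability $1-\prod_r(1-p^{(r)})$. Hence $\rho^+$ is also one of their designs, and their estimator $\hat\theta^{\mathrm{PP}}$ can be computed from the same labels. Both estimators are asymptotically averages of i.i.d.\ cluster-level terms. When those terms differ, one can report $\lambda\hat\theta+(1-\lambda)\hat\theta^{\mathrm{PP}}$, with $\lambda$ chosen to minimize the estimated variance as in \citet{ppipp}. The result is asymptotically at least as precise as either estimator, which guards against a poor imputer.

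\subsection{Design choices}\label{sec:design}

Theorem~\ref{thm:main} takes the rule as given. We now optimize over all Bernoulli rules $\nu$, allowing the distribution of the rate $p_g$ to depend on $X_g$ in any way. Each competing rule is credited with its efficient variance $V(\nu)$.

\begin{theorem}[Approximation scheme for the labeling design]\label{thm:design}
Suppose that $0<c(\{1,\ldots,m\},X)\le R\,c(\emptyset,X)$ and $0<\E[T^4]\le K\,\E[T^2]^2$. Fix $T$, a price $u>0$, and $\epsilon\in(0,1]$. There is a procedure that chooses a Bernoulli rate for each cluster and returns a score $\Phi_g$, using at most $KR^{C\epsilon^{-1}\log(2/\epsilon)}$ calls per cluster, where $C$ is an absolute constant. Theorem~\ref{thm:clt} holds for this score. If the imputer is exact, then
\[
\E[\Phi_g(T)^2]+u\,\E[\mathrm{cost}]\le(1+\epsilon)\inf_\nu\{V(\nu)+u\,c(\nu)\}.
\]
\end{theorem}

Under a fixed total budget, the variance of an estimator is proportional to the variance per cluster times the cost per cluster. Given any $\nu$, take $u=V(\nu)/c(\nu)$. The inequality between arithmetic and geometric means then gives
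\[
\E[\Phi_g(T)^2]\cdot\E[\mathrm{cost}]\le(1+\epsilon)^2\,V(\nu)\,c(\nu).
\]
The budget problem thus reduces to the choice of one number. For the mean, the design step needs a planning value $\theta_0$ in place of $\theta^\star$ in \eqref{eq:T}. With everything else fixed, this adds $O(|\theta_0-\theta^\star|)$ to the bound.

\subsection{General estimators}

For an M-estimator, $\Phi_g$ is applied to the gradient of the cluster loss. Theorem~\ref{thm:main} holds for every $T$ with the same walks, so the entire sandwich matrix is at most $1+\epsilon$ times the efficient covariance matrix. Appendix~\ref{app:general} gives the details.

\section{A Matching Lower Bound}\label{sec:lower}

The exponent in Theorem~\ref{thm:main} grows as the extra budget shrinks. This section shows that the growth is not an artifact of the ladder or of the walks.

Let clusters have $m$ units, and let each label cost one. Let $\rho_m$ label the whole cluster with probability $1/m$, and one uniformly chosen unit otherwise. We can take $R=m$.

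A \emph{procedure with overhead $\delta$ and $N$ calls} first enlarges the set $S$ chosen by $\rho_m$ to a random set $S^+$, independently of the data, with $\E|S^+|\le(1+\delta)\E|S|$. It reads these labels and makes at most $N$ adaptive calls. Each call retains a subset of the observed labels or a subset of one earlier completion. The procedure may do any computation, and it returns a number $\Phi$. It is \emph{unbiased} if $\E[\Phi\mid W]=T(W)$ for every $P$ with $T\in L^2(P)$, when run with an exact imputer for $P$. Ladder PPI is such a procedure.

\begin{theorem}[Lower bound on the number of calls]\label{thm:lower}
Fix $\delta\in(0,1/2]$ and an integer $d\ge2$. For all sufficiently large $m$ there is a function $T$ with the following property. For every unbiased procedure with overhead $\delta$ and $m^{2d-2}$ calls, there is a $P$ with $\E[T]=0$ and $0<V(\rho_m)<\infty$ such that, with an exact imputer,
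\[
\E[\Phi^2]\ge\frac{V(\rho_m)}{24\,\delta\,(2d-1)^2}.
\]
\end{theorem}

Take the largest $d$ with $48\delta(2d-1)^2<1$. For small $\delta$ and large $R$, reaching twice the efficiency bound then requires more than $R^{(48\delta)^{-1/2}-3}$ calls in the worst case. Together with Theorem~\ref{thm:main}, the number of calls needed is
\[
R^{\Theta(1/\sqrt\delta)}.
\]
In particular, the extra labels cannot be dispensed with. The proof combines the duality between polynomial approximation and moment matching \citep{lepski} with random encodings in the spirit of \citet{shoup}.

\section{Conclusion}

The computational difficulty of efficient estimation with partially labeled clusters can be removed when the study is designed. A small share of the budget, spread evenly over geometrically increasing labeling intensities, brings the efficiency bound within reach of polynomially many predictions. The confidence intervals do not rely on those predictions being right. Since the argument uses only that rounds are independent given the cluster, it also applies to other planned missingness in which the measurement can be repeated.

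Several limitations remain. First, the exponent that we prove is large, and we report no experiments. The results concern what is possible with polynomial effort, and they do not show that the stated parameters are practical. Second, precision is guaranteed only for an accurate imputer, and we do not study how to train one. Third, the lower bound concerns a constructed cluster-level estimand and the class of procedures in Section~\ref{sec:lower}. Particular models may be much easier. Finally, Theorem~\ref{thm:main} covers any given rule that reacts to earlier labels, but Theorem~\ref{thm:design} does not search over such rules. Whether the best rule for stopping within a cluster can be approximated with polynomially many calls is open.

\begin{thebibliography}{99}
\small
\bibitem[Andoni et~al.(2019)]{andoni} Andoni, A., Krauthgamer, R., and Pogrow, Y. (2019). On solving linear systems in sublinear time. In \emph{Innovations in Theoretical Computer Science}. arXiv:1809.02995.

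\bibitem[Angelopoulos et~al.(2023)]{ppi} Angelopoulos, A.~N., Bates, S., Fannjiang, C., Jordan, M.~I., and Zrnic, T. (2023). Prediction-powered inference. \emph{Science}, 382:669--674.

\bibitem[Angelopoulos et~al.(2024)]{ppipp} Angelopoulos, A.~N., Duchi, J.~C., and Zrnic, T. (2024). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

\bibitem[Berrett(2024)]{berrett} Berrett, T.~B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

\bibitem[Beyhum et~al.(2026)]{beyhum} Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

\bibitem[Blanchet and Glynn(2015)]{blanchet} Blanchet, J.~H. and Glynn, P.~W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Proceedings of the Winter Simulation Conference}.

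\bibitem[Broska and Howes(2026)]{broska} Broska, D. and Howes, M. (2026). Cluster-robust prediction-powered inference. arXiv:2610.09601.

\bibitem[Cowen-Breen et~al.(2026)]{multippi} Cowen-Breen, C., Agarwal, A., Bates, S., Cohen, W.~W., Eisenstein, J., Globerson, A., and Fisch, A. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.

\bibitem[Dhaene and Weidner(2023)]{dhaene} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

\bibitem[Forsythe and Leibler(1950)]{forsythe} Forsythe, G.~E. and Leibler, R.~A. (1950). Matrix inversion by a Monte Carlo method. \emph{Mathematical Tables and Other Aids to Computation}, 4:127--129.

\bibitem[Giles(2008)]{giles} Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617.

\bibitem[Hanke(1991)]{hanke} Hanke, M. (1991). Accelerated Landweber iterations for the solution of ill-posed equations. \emph{Numerische Mathematik}, 60:341--373.

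\bibitem[Lee and Valiant(2021)]{leevaliant} Lee, J.~C.~H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{Symposium on Discrete Algorithms}. arXiv:1904.09228.

\bibitem[Lepski et~al.(1999)]{lepski} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Newey and McFadden(1994)]{newey} Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245.

\bibitem[Rhee and Glynn(2015)]{rhee} Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043.

\bibitem[Robins et~al.(1994)]{rrz} Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

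\bibitem[Shoup(1997)]{shoup} Shoup, V. (1997). Lower bounds for discrete logarithms and related problems. In \emph{EUROCRYPT}, pages 256--266.

\bibitem[Tsiatis(2006)]{tsiatis} Tsiatis, A.~A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\bibitem[van~der Vaart(1998)]{vdv} van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Xu et~al.(2026)]{xu} Xu, Q., Testa, L., Lei, J., and Roeder, K. (2026). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

\bibitem[Yserentant(1986)]{yserentant} Yserentant, H. (1986). On the multi-level splitting of finite element spaces. \emph{Numerische Mathematik}, 49:379--412.

\bibitem[Zhao and Cand\`es(2025)]{zhao} Zhao, S. and Cand\`es, E. (2025). Imputation-powered inference. arXiv:2509.13778.

\bibitem[Zrnic and Cand\`es(2024)]{active} Zrnic, T. and Cand\`es, E. (2024). Active statistical inference. In \emph{International Conference on Machine Learning}.
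\end{thebibliography}

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix\par}\end{center}

\section{Ladder PPI for M-estimators}\label{app:general}

Let $T_\theta(W)=\sum_i\nabla_\theta\ell_\theta(X_i,Y_i)$ for a loss $\ell_\theta$, and suppose $\E[T_{\theta^\star}]=0$. Signed weights need not preserve convexity, so we take one Newton step from a preliminary estimate $\tilde\theta$. It can be computed, for example, from the clusters at level $L$.

\begin{assumption}\label{as:reg}
The map $\theta\mapsto T_\theta$ is continuously differentiable on a compact convex neighborhood $\Theta$ of $\theta^\star$. The functions $\|T_{\theta^\star}\|$ and $\sup_\Theta\|\nabla T_\theta\|$ are admissible. The matrix $\Gamma=\E[\nabla T_{\theta^\star}]$ is invertible, and $\tilde\theta-\theta^\star=O_p(G^{-1/2})$.
\end{assumption}

Define $\hat\Gamma=G^{-1}\sum_g\Phi_g(\nabla T_{\tilde\theta})$ and $\hat\theta=\tilde\theta-\hat\Gamma^{-1}G^{-1}\sum_g\Phi_g(T_{\tilde\theta})$.

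\begin{proposition}
Under Assumption~\ref{as:reg}, $\sqrt G(\hat\theta-\theta^\star)\stackrel d\to\mathcal N(0,\Omega)$, where
\[
\Omega=\Gamma^{-1}\E[\Phi_g(T_{\theta^\star})\Phi_g(T_{\theta^\star})^\top]\Gamma^{-1}.
\]
The plug-in estimate of $\Omega$ is consistent. With an exact imputer and the parameters of Theorem~\ref{thm:main}, $a^\top\Omega a$ is at most $1+\epsilon$ times the efficiency bound for $a^\top\theta^\star$, for every vector $a$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:clt}, $\Phi_g(\nabla T_\theta)$ has mean $\E[\nabla T_\theta]$. It is continuous in $\theta$ and has a square-integrable envelope, so its average converges uniformly on $\Theta$ \citep[Lemma~2.4]{newey}. A Taylor expansion gives
\[
\sqrt G(\hat\theta-\theta^\star)=-\Gamma^{-1}G^{-1/2}\sum_g\Phi_g(T_{\theta^\star})+o_p(1),
\]
and the central limit theorem applies. The same envelope gives consistency of the plug-in estimate. For the last claim, apply Theorem~\ref{thm:main} to $T=-a^\top\Gamma^{-1}T_{\theta^\star}$, the complete-data influence function of $a^\top\theta^\star$.
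\end{proof}

\section{Proofs}\label{app:proofs}

We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $F_j$ for $F_j(O_j)$.

\subsection{Proof of Theorem~\ref{thm:clt}}

Given $W$, a down move from $O_j$ has the law of $O_{j-1}$. Thus $\E[(\Dn F)_j\mid W]=\E[F_{j-1}\mid W]$ for $j\ge1$, and every integrable family satisfies
\begin{equation}\label{eq:telescope}
\sum_{j=0}^L\E[(\Delta F)_j\mid W]=F_L(W).
\end{equation}
The family in \eqref{eq:ideal} is square integrable by admissibility. It has $F_L=T$, because the range of $\Hs$ vanishes at level $L$ and $q_s(0)=1$. Hence $\E[\Phi_g(T)\mid W]=\E[\phi\mid W]=T(W)$.

In particular, $\E[\hat m_g]=\kappa$ and $\E[\Phi_g(T)]=0$ for $T$ as in \eqref{eq:T}. By linearity,
\[
\sqrt G(\hat\theta-\theta^\star)=\frac{G^{-1/2}\sum_g\Phi_g(T)}{G^{-1}\sum_g\hat m_g}.
\]
The pairs $(\hat S_g,\hat m_g)$ are i.i.d.\ with finite second moments. The remaining claims follow from the central limit theorem and the law of large numbers. \qed

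\subsection{Proof of Theorem~\ref{thm:main}}

Throughout, the imputer is exact. The first lemma says that the two moves reverse each other.

\begin{lemma}\label{lem:reverse}
For $j<L$, the pairs $(O_j,\mathrm{up}(O_j))$ and $(\mathrm{down}(O_{j+1}),O_{j+1})$ have the same law. Consequently, for square-integrable families $F$ and $e$,
\[
\E[(\Up F)_j\,e_j]=\E[F_{j+1}(\Dn e)_{j+1}],\qquad\|(\Dn e)_{j+1}\|\le\|e_j\|.
\]
Given $J$ and the sequence of moves in a walk, every state at level $j$ has the law of $O_j$, and $W'$ has law $P$.
\end{lemma}

\begin{proof}
A rule uses only $X$, its random numbers and the revealed labels. So the conditional law of $W$ given $O_j$ is its conditional law given $X$ and those labels. If $W'$ is imputed from $O_j$, then $(O_j,W')$ therefore has the law of $(O_j,W)$. This proves the first claim for $j=L-1$. For $j<L-1$, it shows that the old and new rounds are distributed as the two halves of $O_{j+1}$, which are exchangeable. The display follows from the first claim and Jensen's inequality. The last claim follows by induction, since the moves are chosen independently of the data.
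\end{proof}

For square-integrable families, define
\[
\cJ(F,e)=\sum_{j=0}^L\frac{\E[(\Delta F)_j(\Delta e)_j]}{\pi_j}=\frac L\delta\sum_{j=0}^L\omega_j2^j\,\E[(\Delta F)_j(\Delta e)_j],\qquad\cJ(F)=\cJ(F,F).
\]
A score for $\rho^+$ is a family $(\psi_j)$. The recursion $F_j=\pi_j\psi_j+(\Dn F)_j$ writes it uniquely as $\psi_j=(\Delta F)_j/\pi_j$. Its second moment is $\cJ(F)$, and by \eqref{eq:telescope} it is unbiased exactly when $F_L=T$. Therefore
\begin{equation}\label{eq:variational}
V(\rho^+)=\inf\{\cJ(F):F_L=T\}.
\end{equation}
The next lemma is the key step.

\begin{lemma}[Ladder inequality]\label{lem:ladder}
For every square-integrable family $F$ and every $j<L$,
\[
2^j\,\|F_j(O_j)-F_L(W)\|^2\le\tfrac32\,\cJ(F).
\]
\end{lemma}

\begin{proof}
Put $\mu_i=\E[(\Delta F)_i\mid W]$. For $i\le j$, split the rounds of $O_j$ into $2^{j-i}$ consecutive blocks of length $2^i$, and let $\bar\Delta_i$ be the average of $(\Delta F)_i$ over these blocks. Iterating $F=\Delta F+\Dn F$ gives $F_j=\sum_{i\le j}\bar\Delta_i$. With \eqref{eq:telescope},
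\[
F_j-F_L=\sum_{i\le j}(\bar\Delta_i-\mu_i)-\sum_{i>j}\mu_i.
\]
The blocks are i.i.d.\ given $W$, so $\|\bar\Delta_i-\mu_i\|\le2^{(i-j)/2}\|(\Delta F)_i\|$ for $i\le j$. For $i>j$, we have $\|\mu_i\|\le\|(\Delta F)_i\|\le2^{(i-j)/2}\|(\Delta F)_i\|$. By the triangle and Cauchy--Schwarz inequalities,
\[
2^j\|F_j-F_L\|^2\le\Big(\sum_{i=0}^L2^{i/2}\|(\Delta F)_i\|\Big)^2\le\Big(\sum_{i=0}^L2^i\pi_i\Big)\cJ(F)\le(1+\delta)\cJ(F).\qedhere
\]
\end{proof}

Let $\mathcal H$ be the Hilbert space of families $e$ with $e_L=0$, with inner product $\langle e,e'\rangle_{\mathcal H}=\sum_{j<L}2^j\E[e_je'_j]$. The operator $\Hs$ maps every square-integrable family into $\mathcal H$. Put $\gamma=\delta/(9L^2)$.

\begin{lemma}\label{lem:spectrum}
For every square-integrable family $F$ and every $e\in\mathcal H$,
\begin{equation}\label{eq:gradient}
\langle\Hs F,e\rangle_{\mathcal H}=\frac{\delta}{6L}\,\cJ(F,e).
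\end{equation}
The restriction of $\Hs$ to $\mathcal H$ is self-adjoint, and its spectrum lies in $[\gamma,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:H} and Lemma~\ref{lem:reverse},
\[
6\langle\Hs F,e\rangle_{\mathcal H}=\sum_{j<L}\omega_j2^j\E[(\Delta F)_je_j]-\sum_{j=1}^L2^j\E[(\Delta F)_j(\Dn e)_j].
\]
Since $e_L=0$, $(\Dn e)_0=0$, and $\omega_j=1$ for $j\ge1$, this is \eqref{eq:gradient}. Symmetry on $\mathcal H$ follows. Next, $\sum_j2^j\|(\Dn e)_j\|^2\le2\|e\|_{\mathcal H}^2$ and $\omega_j\le1$, so
\[
\langle\Hs e,e\rangle_{\mathcal H}\le\tfrac16(1+\sqrt2)^2\|e\|_{\mathcal H}^2\le\|e\|_{\mathcal H}^2.
\]
Summing Lemma~\ref{lem:ladder} over $j<L$ gives $\|e\|_{\mathcal H}^2\le\frac32L\,\cJ(e)=\gamma^{-1}\langle\Hs e,e\rangle_{\mathcal H}$.
\end{proof}

We can now bound the second moment of the ideal score. By Lemma~\ref{lem:spectrum}, there is an $e\in\mathcal H$ with $\Hs e=\Hs M$. Put $F^\star=M-e$, so that $F_L^\star=T$ and $\Hs F^\star=0$. By \eqref{eq:gradient},
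\begin{equation}\label{eq:pythagoras}
\cJ(F^\star+e')=\cJ(F^\star)+\cJ(e')\qquad\text{for all }e'\in\mathcal H.
\end{equation}
Hence $\cJ(F^\star)=V(\rho^+)$ by \eqref{eq:variational}.

Because the imputer is exact, $M_j=\E[T\mid O_j]$, and so $e_j=\E[T-F_j^\star\mid O_j]$. Jensen's inequality and a second use of Lemma~\ref{lem:ladder} show that the starting point $M$ is close to $F^\star$:
\begin{equation}\label{eq:warm}
\|e\|_{\mathcal H}^2\le\sum_{j<L}2^j\|F_j^\star-T\|^2\le\tfrac32L\,V(\rho^+).
\end{equation}
The family in \eqref{eq:ideal} equals $F^\star+q_s(\Hs)^ke$. Equations \eqref{eq:gradient}--\eqref{eq:warm} and the spectral theorem give
\[
\E[\phi^2]-V(\rho^+)=\frac{6L}{\delta}\big\langle\Hs\,q_s(\Hs)^{2k}e,e\big\rangle_{\mathcal H}\le V(\rho^+)\max_{\gamma\le x\le1}\frac{x\,q_s(x)^{2k}}{\gamma}.
\]
By its definition, $q_s(x)^2\le\{(2s+1)^2x\}^{-1}$ on $(0,1]$. Since $k\ge1$, the maximum is at most $\{(2s+1)^2\gamma\}^{-k}$. This is the second term in \eqref{eq:main}.

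It remains to bound the simulation noise. The roots of $q_s$ are $\sin^2(i\pi/(2s+1))$ for $i=1,\ldots,s$. They are positive, so the $\beta_n$ alternate in sign and $\Lambda=q_s(-1)^k$. With $\sinh y=1$, that is $e^y=1+\sqrt2$,
\[
q_s(-1)=\frac{\sinh((2s+1)y)}{2s+1}\le(1+\sqrt2)^{2s}\le6^s.
\]
Thus $\Lambda\le6^t$. Also $\sum_j\pi_j^{-1}\le(L/\delta)2^{L+1}\le4LR/\delta$. Since $|w|\le2\Lambda/\pi_J$,
\begin{equation}\label{eq:w}
\E[w^2]\le4\Lambda^2\sum_j\pi_j^{-1}\le16LR\,36^t/\delta.
\end{equation}
The weight is determined by $J$ and the random choices of the walk, so Lemma~\ref{lem:reverse} gives $\E[w^2T(W')^2]=\E[w^2]\,\E[T^2]$. The walks are conditionally independent with mean $\phi$. Hence
\[
\E[\Phi_g(T)^2]\le\E[\phi^2]+\E[w^2]\,\E[T^2]/B.
\]
Jensen's inequality gives $\E[T^2]\le V(\rho^+)$, which proves \eqref{eq:main}.

If $\psi$ is an unbiased score for $\rho$, use $\psi(Z_1)$ at levels below $L$ and $T$ at level $L$. This score is unbiased for $\rho^+$ and has second moment at most $\E[\psi^2]$. So $V(\rho^+)\le V(\rho)$.

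With the stated parameters, the last two terms in \eqref{eq:main} are each at most $\epsilon/2$. Finally, $t=O(\delta^{-1/2}\log R\,\log(2/\epsilon))$, and the number of calls is at most $(t+1)B=e^{O(t)}$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Couple each walk with one that uses an exact imputer and the same moves, coupling the imputations maximally for as long as the states agree. By Lemma~\ref{lem:reverse}, the input to each call of the exact walk has the law of some $O_j$. Given $J$ and the moves, the two walks therefore separate with probability at most $(t+1)\eta$. Their outputs then differ by at most $2b|w|$. The $L^2$ distance between the outputs is at most $2b\{(t+1)\eta\,\E[w^2]\}^{1/2}$. Apply \eqref{eq:w} and the triangle inequality over the $B$ walks. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

Put $\delta=\epsilon/6$ and $n=\lceil\log R/\log(1+\delta)\rceil$. We construct a polynomially long list of designs and choose among them by simulation.

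\paragraph{The list.} Fix $X=x$, and let $c(p)$ be the expected cost at rate $p$, in units for which $c(0)=1$. This function is continuous and nondecreasing, with $c(1)\le R$. For $i=1,\ldots,n$, let $p_i$ be the largest rate with $c(p_i)\le(1+\delta)^i$. Then $p_n=1$.

A candidate is indexed by $l\in\{0,\ldots,n\}$ and nonnegative integers $N_1,\ldots,N_n$ with $\sum_iN_i\le2n/\delta$. It gives $p_i$ the mass
\[
\nu_i'=\frac\delta n(1+\delta)^{l-i}N_i.
\]
We discard it if the total mass is below one. Otherwise we remove the excess, starting from the smallest rate. The index set $\mathcal A$ does not depend on $x$, and
\[
|\mathcal A|\le(n+1)\binom{\lfloor2n/\delta\rfloor+n}{n}\le(n+1)(3e/\delta)^n=R^{O(\epsilon^{-1}\log(2/\epsilon))}.
\]

Take any distribution $\nu(\cdot\mid x)$ of the rate, with conditional expected cost $c(\nu\mid x)$. Round each rate $p$ up to the first $p_i\ge p$, so that $(1+\delta)^i\le(1+\delta)c(p)$. Let $\nu_i$ be the resulting masses, and put $\bar c=\sum_i\nu_i(1+\delta)^i\le(1+\delta)c(\nu\mid x)$. Choose $l$ with $(1+\delta)^l\le\bar c<(1+\delta)^{l+1}$, and let $N_i=\lceil n\nu_i(1+\delta)^{i-l}/\delta\rceil$. Then
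\[
\nu_i'\ge\nu_i,\qquad\sum_iN_i\le\frac{n(1+\delta)}\delta+n\le\frac{2n}\delta,\qquad\sum_i\nu_i'(1+\delta)^i\le(1+\delta)\bar c.
\]
This candidate costs at most $(1+\delta)^2c(\nu\mid x)$, and its rate stochastically dominates that of $\nu(\cdot\mid x)$. A record of $\nu$ can therefore be simulated from a record of the candidate by discarding labels at random. Averaging over this simulation turns any unbiased score for $\nu$ into one for the candidate, with no larger second moment.

For each $a\in\mathcal A$, let $\Phi^a$ be the score of Theorem~\ref{thm:main}, with both of its tolerances equal to $\delta$. Put $v_a(x)=\E[\Phi^a(T)^2\mid X=x]$. Let $c_a(x)$ be the cost of its ladder design, which is known and is now measured in the original units. Apply Theorem~\ref{thm:main} to the law of $W$ given $X=x$. For any $\nu$, any unbiased score $\psi$ for $\nu$, and almost every $x$,
\begin{equation}\label{eq:net}
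\min_a\{v_a(x)+u\,c_a(x)\}\le(1+\delta)^3\big\{\E[\psi^2\mid X=x]+u\,c(\nu\mid x)\big\}.
\end{equation}

\paragraph{The choice.} For each $a$, impute a whole cluster from $x$, run the ladder design of $a$ on it, and compute $\Phi^a(T)^2$. Let $\hat v_a$ be the mean of $n'$ independent repetitions. Choose $\hat a$ to minimize $\hat v_a+u\,c_a(x)$, and apply its ladder design and estimator to the real cluster. Given $X$, the choice is independent of the labels. So the score is unbiased for every imputer, and the proof of Theorem~\ref{thm:clt} applies.

All weights are at most $\bar w=4LR\,6^t/\delta$ in absolute value. By Jensen's inequality and Lemma~\ref{lem:reverse}, $\E[\Phi^a(T)^4]\le\bar w^4\E[T^4]$. With $n'=\lceil K|\mathcal A|\bar w^4/\delta^2\rceil$,
\[
\E\max_a|\hat v_a-v_a(X)|\le\big(|\mathcal A|\,\bar w^4\,\E[T^4]/n'\big)^{1/2}\le\delta\,\E[T^2]\le\delta\,\E[\psi^2].
\]
The chosen candidate misses the minimum in \eqref{eq:net} by at most $2\max_a|\hat v_a-v_a|$. Taking expectations gives the factor $(1+\delta)^3+2\delta\le1+\epsilon$. The number of calls is at most $(|\mathcal A|n'+1)\{1+(t+1)B\}$, as claimed.

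For the mean, replacing $\theta^\star$ by $\theta_0$ in the simulations changes each simulated score by at most $\bar w\,m|\theta_0-\theta^\star|$. This changes $\E\max_a|\hat v_a-v_a|$ by $O(|\theta_0-\theta^\star|)$, which proves the statement after the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a direction $h$ that is correlated with $T$, but about which a procedure learns almost nothing from a singly labeled cluster. Put $\Sigma=2d-1$, $\tau=1/(\delta m)$ and $N=m^{2d-2}$, with $m$ large enough that $\tau\le1/4$.

\paragraph{Interpolation weights.} For $a=1,\ldots,d$, let
\[
x_a=\sin^2\frac{(2a-1)\pi}{2\Sigma},\qquad b_a=\prod_{a'\ne a}\frac{x_{a'}}{x_{a'}-x_a}.
\]
By Lagrange interpolation, $\sum_ab_aq(x_a)=q(0)$ for every polynomial $q$ of degree below $d$. The sign of $b_a$ is $(-1)^{a-1}$, and $q_{d-1}(x_a)=(-1)^{a-1}/(\Sigma\sqrt{x_a})$. Taking $q=q_{d-1}$ gives $\sum_a|b_a|/\sqrt{x_a}=\Sigma$. Set $\alpha_a=(|b_a|\sqrt{x_a})^{1/2}$ and $v_a=b_a/\alpha_a$. Then
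\begin{equation}\label{eq:weights}
\sum_a\alpha_av_a=1,\qquad\sum_av_a^2=\sum_a\frac{\alpha_a^2}{x_a}=\Sigma,\qquad\sum_a\alpha_a^2\le\sum_a|b_a|\le\Sigma.
\end{equation}

\paragraph{Hidden variables.} Let $\zeta_0\sim\mathcal N(0,\delta)$ and $\zeta_1,\ldots,\zeta_d\sim\mathcal N(0,1)$ be independent. Unit $i$ has a sharp view $A_i^+\in\mathbb R^d$ and a blurred view $A_i\in\mathbb R^d$, given by
\[
A_{i,a}^+=\zeta_a+\mathcal N(0,1/\tau),\qquad A_{i,a}=A_{i,a}^++\mathcal N\big(0,(1-x_a)/(x_a\tau)\big),
\]
with all noise terms independent. Thus $A_{i,a}-\zeta_a$ has variance $1/(x_a\tau)$. Put
\[
T=\zeta_0+\sum_{a=1}^d\alpha_a\zeta_a,\qquad h=\sum_{a=1}^dv_a\zeta_a.
\]
By \eqref{eq:weights}, $\E[Th]=1$ and $\E[h^2]=\Sigma$.

\paragraph{Labels.} Encode vectors as elements of $[0,1)$ by fixed Borel bijections, and write $\oplus$ for addition modulo one. With independent uniform pads $\chi_{ij}$, give unit $i$ the message
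\[
\Pi_i=\big(A_i,\ (A_i^+\oplus\chi_{ij},\ \chi_{ji})_{j\ne i}\big).
\]
Draw shares $u_1,\ldots,u_m$ uniformly, subject to $u_1\oplus\cdots\oplus u_m$ being the code of $T$. Draw independent tags $n_i$ uniformly from $\{1,\ldots,n_0\}$, where $n_0$ is chosen below. For a key $\mathsf k\in[0,1)^{n_0}$, let $P_{\mathsf k}$ be the law of the labels
\[
Y_i=(n_i,\ \Pi_i\oplus\mathsf k_{n_i},\ u_i),
\]
with $X$ constant. The shares make $T$ the same function of the labels for every key.

Given the key, a single label reveals $A_i$ and nothing else about the hidden Gaussian variables. A set $S$ with $2\le|S|<m$ reveals exactly $(A_i,A_i^+)_{i\in S}$. An exact imputer redraws the Gaussian variables from their conditional law given these views. It then draws pads, shares and new tags from their conditional law given the retained labels and the redrawn variables. Calls with $|S|=m$ return their input and can be ignored. Every other call draws a new, independent $\zeta_0$.

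\paragraph{The efficiency bound.} Let $\hat T_i=\sum_a\alpha_aA_{i,a}$, and let $\bar T$ be the mean of the $\hat T_i$. Use the score $\hat T_i$ if only unit $i$ is labeled, and $\bar T+m(T-\bar T)$ if all are. This score is unbiased. By \eqref{eq:weights},
\[
\E[\bar T^2]\le\E[\hat T_i^2]\le\Sigma+\delta m\Sigma,\qquad\E[(T-\bar T)^2]=\delta(1+\Sigma),\qquad\E[\bar T(T-\bar T)]=-\delta\Sigma.
\]
Since $\delta m\ge1$, every key satisfies
\begin{equation}\label{eq:Vupper}
V(\rho_m)\le\Sigma+\delta m\Sigma+\delta m(1+\Sigma)\le4\delta m\Sigma.
\end{equation}

\begin{lemma}\label{lem:cov}
Suppose one label of the real cluster is observed. Fix in advance a tree of calls, each retaining a specified subset of the observed labels or of an earlier completion. If $T'$ is the value of $T$ on any completion, and $h$ is that of the real cluster, then $|\cov(h,T')|\le2\Sigma(2\tau)^d$.
\end{lemma}

\begin{proof}
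The coordinates $a=1,\ldots,d$ evolve independently, and they differ only through $x=x_a$. Fix one. For a cluster in the tree, let $f$, $g_i$ and $g_i^+$ be the covariances of the real $\zeta_a$ with that cluster's $\zeta_a$, $A_{i,a}$ and $A_{i,a}^+$. All equal $1$ for the real cluster.

The Gaussian regression formulas give the values after a call. If only unit $i$ is retained, then
\[
f\leftarrow\frac{x\tau}{1+x\tau}\,g_i,\qquad g_i^+\leftarrow\frac{x(1+\tau)}{1+x\tau}\,g_i,
\]
and $g_i$ is unchanged. If a set $S$ with $|S|\ne1$ is retained, then
\[
f\leftarrow\frac{\tau}{1+|S|\tau}\sum_{i\in S}g_i^+,
\]
and $g_i,g_i^+$ are unchanged for $i\in S$. In both cases, each unit that is not retained gets $g_i=g_i^+=f$, with the new $f$.

Regard these quantities as functions of a complex variable $x$. They are analytic on the disc $|x|\le1/(2\tau)$, where $|x\tau/(1+x\tau)|\le1$. We claim that on this disc
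\[
|f|\le1,\qquad\max_i|g_i|\le1,\qquad\sum_i\big(|g_i^+|-1\big)_+\le1/\tau.
\]
The first kind of call preserves these bounds, since it gives $|g_i^+|\le1+1/\tau$ for the one retained unit. The second preserves them, since $\sum_{i\in S}|g_i^+|\le|S|+1/\tau$.

A call on the real cluster retains at most one unit. At $x=0$ it sets $f$ and every $g_i^+$ to zero, and both kinds of call keep them at zero. So for every completion, $f(x)=\sum_{n\ge1}f_nx^n$, and Cauchy's estimate gives $|f_n|\le(2\tau)^n$. Because $\sum_ab_ax_a^n=0$ for $1\le n<d$,
\[
|\cov(h,T')|=\Big|\sum_ab_af(x_a)\Big|\le\sum_a|b_a|\sum_{n\ge d}(2\tau)^n\le2\Sigma(2\tau)^d.\qedhere
\]
\end{proof}

\paragraph{What a procedure learns.} Draw the key uniformly at random. Let $\mathcal F$ be everything the procedure sees, including its random numbers, and let $I=\E[\E[h\mid\mathcal F]^2]$. Enlarging $\mathcal F$ can only increase $I$. We bound $I$ by splitting into three cases according to $(S,S^+)$, which is independent of the data.

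\emph{Case 1: $\rho_m$ labels everything.} This has probability $1/m$ and contributes at most $\Sigma/m$.

\emph{Case 2: $|S|=1$ and $|S^+|\ge2$.} If $|S^+|<m$, reveal the key. The calls then add no information, and Gaussian regression on the sharp views bounds the conditional contribution by $\Sigma\tau|S^+|$. The same bound holds when $|S^+|=m$, because $\tau m\ge1$. In this case $|S^+|\le2|S^+\setminus S|$. Also $\E|S^+\setminus S|\le\delta\,\E|S|\le2\delta$. The contribution is therefore at most $4\Sigma\tau\delta=4\Sigma/m$.

\emph{Case 3: $|S^+|=1$.} At most $m(N+1)$ tags are drawn. Draw them in advance, independently of everything else, and reveal whether two coincide. Choose $n_0$ so large that this has probability at most $1/(2m)$. That event contributes at most $\Sigma/(2m)$.

If the tags are distinct, each coordinate of the key encrypts at most one message. The encrypted messages are then independent uniform variables, independent of all hidden variables. The one real share is uniform as well. The new shares of a completion are uniform given the retained shares and its value $T'$. Hence everything the procedure sees can be generated from the values $T_1',\ldots,T_N'$ of its completions and independent random numbers.

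Condition on those random numbers. Each call is then a function of the earlier values. So the joint density of $(h,T_1',\ldots,T_N')$ at any point equals its density under the fixed tree of calls made at that point. Under a fixed tree these variables are jointly Gaussian. The covariance matrix of the $T_n'$ has all eigenvalues at least $\delta$, because each contains its own independent $\zeta_0$. Lemma~\ref{lem:cov} gives
\[
\Sigma-\var(h\mid T_1',\ldots,T_N')\le\frac{4N\Sigma^2(2\tau)^{2d}}{\delta}=\frac{4\Sigma^2(2/\delta)^{2d}}{\delta\,m^2}.
\]
For large $m$ this is at most $\Sigma/(2m)$. By the law of total variance, it bounds the remaining contribution.

Adding the three cases gives $I\le6\Sigma/m$. We may assume $\E[\Phi^2]<\infty$. Given $W$ and the key, $\Phi$ is independent of $h$ and has mean $T$. Therefore
\[
1=\E[Th]=\E[\Phi h]=\E\big[\Phi\,\E[h\mid\mathcal F]\big]\le\big(\E[\Phi^2]\,I\big)^{1/2}.
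\]
So $\E[\Phi^2]\ge m/(6\Sigma)$ on average over keys, and hence for some key. Comparing with \eqref{eq:Vupper} gives $\E[\Phi^2]\ge V(\rho_m)/(24\delta\Sigma^2)$. \qed

\end{document}
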